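\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Constant-Speed Multiagent Enclosing of a Maneuvering Target:
The Range Error Required for Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the safe enclosing of a maneuvering target by $n\ge2$ planar pursuers with a common constant speed and bounded lateral acceleration. We show that exact enclosing is incompatible with safety: an arbitrarily slow target can move so that any two pursuers that converge to the desired range come arbitrarily close to each other. We then seek the least range error with which a clearance $\delta$ can be maintained. For a fixed team that fits on the orbit, we find its exact leading term as the target's speed and acceleration bounds tend to zero in a fixed ratio. Below this value, a randomly maneuvering target almost surely defeats every causal law, including centralized ones. Above it, a team that starts suitably spaced near the orbit is kept safe by a communication-free law in which each pursuer checks at most two angular spacings. In the same limit, this law needs a strictly smaller error than any rigid formation when a large team occupies a fixed fraction of the orbit between $1/3$ and $1$. Finally, whenever $n\delta$ is at most the orbit radius and the speed ratio $\eps$ meets a standard single-pursuer tracking condition, the least error is of order $\delta\min\{n\eps,\sqrt{n\eps}\}$, uniformly in $n$, $\delta$ and $\eps$.
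\end{abstract}

\section{Introduction}
In surveillance and escort missions, several vehicles, called pursuers, circle a target at a desired range. Fixed-wing aircraft do this at essentially constant speed, so steering is their only means of holding the range and of keeping clear of each other. This paper determines how far these two requirements conflict when the target maneuvers.

Circular formations have been obtained by cyclic pursuit \cite{marshall} and by phase-based steering \cite{sepulchre}. Enclosing laws with collision avoidance appear in \cite{lan,franchi} for vehicles that can vary their speed, and in \cite{bautista} for constant but different speeds on a fixed path. Ranjan, Sinha and Cao \cite{ranjan} considered pursuers with a common constant speed around a stationary target. They proposed that the team should organize itself without a prescribed formation, with each pursuer responding to a single neighbor. They argued that rigid formations are needlessly restrictive, and left moving targets for future work.

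A single constant-speed pursuer can hold an exact range to a maneuvering target under an explicit bound on the maneuvers \cite{matveev}. For teams, the spacing around a moving target is often regulated through the speed \cite{frew}. At constant speed, a vehicle can lose ground by flying a larger circle \cite{kingston,marina,vela} or by weaving \cite{lalish}. The closest work on moving targets that we know is that of Kingston and Beard \cite{kingston}, who bound the errors of an equal-spacing law under target motion and wind. Related designs treat steady flow fields \cite{paley} and collective tracking \cite{sun}.

These works analyze particular controllers. To our knowledge, they do not decide whether safety makes a range error unavoidable, how large the error must be, or whether giving up a rigid formation reduces it. We answer these questions for the vehicle model of \cite{ranjan}. The contributions are as follows.
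\begin{enumerate}
\item We show that an arbitrarily slow target, even one whose path is announced in advance, makes convergence to the orbit incompatible with any positive clearance (Theorem~\ref{th:imp}).

\item For a fixed team that fits on the orbit, we prove that the least range error compatible with safety is
\begin{equation}\label{eq:main}
(1+o(1))\;\frac{2r_d\sin(\beta^*/2)}{1+\max\{1,\;a^{\max}r_d/(3v^2)\}}\;
\min\Big\{\frac{v_{\rm T}}{v},\;\frac{a_{\rm T}r_d}{v^2}\Big\}
\end{equation}
as the target's speed and acceleration bounds $v_{\rm T},a_{\rm T}$ tend to zero in a fixed ratio. Here $v$ is the pursuers' speed, $r_d$ is the desired range, $a^{\max}>v^2/r_d$ bounds the lateral acceleration, and the angle $\beta^*$ is given explicitly in \eqref{eq:beta}. The lower bound covers every causal law and every initial state (Theorem~\ref{th:low}).

\item We attain \eqref{eq:main}, from suitably spaced initial states near the orbit, by a self-organizing law (Theorem~\ref{th:up}). It uses no messages, no common clock and no measurement of the target's velocity or acceleration.

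\item We show that, in the same limit, every rigid formation is strictly suboptimal for large teams that occupy a fixed fraction of the orbit between $1/3$ and $1$ (Theorem~\ref{th:rigid}).

\item We determine the least error up to constant factors for all team sizes and clearances with $n\delta\le r_d$, and all target speeds satisfying the tracking condition \eqref{eq:lone} (Theorem~\ref{th:scale}). Its growth in $n$ changes from linear to square-root at $n\approx v/v_{\rm T}$.
\end{enumerate}

The obstruction is a form of phase locking by periodic forcing \cite{adler} or common noise \cite{teramae}. We also use the sliding-mode approach of \cite{ranjan}, the two ways of losing ground cited above, and the standard link between difference constraints and shortest paths \cite{baccelli}.

\section{Problem Formulation}
\subsection{Kinematics Relative to a Moving Target}
Identify the plane with $\mathbb C$ and choose units with $v=r_d=1$. Pursuer $P_i$, $i=1,\dots,n$, obeys
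\[
\dot p_i=\E^{\I\chi_i},\qquad \dot\chi_i=a_i,\qquad |a_i|\le\kappa,
\]
where $\kappa=a^{\max}r_d/v^2>1$. The target has position $p_{\rm T}$ and Lipschitz velocity $u$. Its motion is \emph{admissible} if
\[
p_{\rm T}(0)=u(0)=0,\qquad |u|\le\eps,\qquad |\dot u|\le A\eps,
\]
where $0<\eps<1$ and $A>0$. Throughout,
\[
\mu=\min\{1,A\},\qquad \Lambda=\max\{1,\kappa/3\}.
\]

Write $p_i-p_{\rm T}=(1+e_i)\E^{\I\theta_i}$, where $e_i$ is the range error and $\theta_i\in\mathbb R$ is a continuous phase. Dropping the index, let $u_r+\I u_\theta=u\E^{-\I\theta}$ and $b=\sin(\chi-\theta)$. Then
\begin{equation}\label{eq:kin}
\dot e=\cos(\chi-\theta)-u_r,\qquad (1+e)\dot\theta=b-u_\theta,\qquad
\ddot e=(1+e)\dot\theta^2-ab-\operatorname{Re}(\dot u\E^{-\I\theta}).
\end{equation}
The distance between two pursuers satisfies
\begin{equation}\label{eq:dist}
r_{ij}^2=(e_i-e_j)^2+4(1+e_i)(1+e_j)\sin^2\frac{\theta_i-\theta_j}{2}.
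\end{equation}

\subsection{Sense of Enclosing}
A pursuer is \emph{counterclockwise} if $b>0$ and \emph{clockwise} if $b<0$. Reflection exchanges the two senses. In the counterclockwise case,
\begin{equation}\label{eq:G}
\dot\theta=G(t,\theta,e,\dot e):=\frac{\sqrt{1-(\dot e+u_r)^2}-u_\theta}{1+e}.
\end{equation}
Put $g(t,\theta)=G(t,\theta,0,0)$. Solving $\ddot e=0$ for $a$ in \eqref{eq:kin} shows that a lone pursuer can keep $e\equiv0$ against every admissible target if
\begin{equation}\label{eq:lone}
(1+\eps)^2+A\eps\le\kappa\sqrt{1-\eps^2}.
\end{equation}
This condition appears in \cite[Remark 5.1]{matveev}, and it holds for all small $\eps$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and independent of $\eps$, time, the target's motion and the guidance law. In the lemmas they are also independent of the team size and the clearance.

\begin{lemma}\label{le:thin}
Fix $W>0$ and let $\eps$ be small. If $|e|\le w$ on $[t_0,\infty)$, where $0<w\le W\eps$, then $|\dot e|\le C\sqrt w$ there and the sense is constant. Whenever $e=O(\eps)$, $\dot e=O(\sqrt\eps)$ and the sense is counterclockwise,
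\begin{equation}\label{eq:exp}
\dot\theta=1-u_\theta-\big(e+\tfrac12\dot e^2\big)+O(\eps^{3/2}),\qquad
\ddot e=1-a+O(\eps).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:kin}, $|\ddot e|\le C$. Taylor's formula on $[t,t+\sqrt w]$ gives $|\dot e(t)|\sqrt w\le2w+Cw$. Hence $b^2=1-(\dot e+u_r)^2=1-O(\eps)$, and $b$ keeps its sign. Expanding \eqref{eq:G} and \eqref{eq:kin} gives \eqref{eq:exp}.
\end{proof}

\subsection{Control Objectives}
Given a clearance $\delta>0$ and a range tolerance $w>0$, the objective is
\begin{equation}\label{eq:obj}
|e_i(t)|\le w\quad\text{and}\quad r_{ij}(t)\ge\delta\qquad\text{for all }i\ne j.
\end{equation}
A \emph{guidance law} consists of an initial state and a measurable map from admissible target motions to pursuer trajectories. It must be causal: the trajectories up to time $t$ depend only on the target's motion up to time $t$. Centralized laws with unlimited memory and sensing are included. The quantity of interest is
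\[
w^*=\inf\{w>0:\text{some law meets \eqref{eq:obj} for all $t\ge0$ against every admissible target}\}.
\]

Let $n\ge2$, and let $\gamma=2\arcsin(\delta/2)$ be the angle that the clearance subtends on the orbit. The team \emph{fits} if $n\gamma<2\pi$, which we assume. For each integer $0\le l<n/2$, put
\[
k=n-l-1,\qquad d=n-2l,\qquad J=\lfloor k/d\rfloor,
\]
and define
\begin{equation}\label{eq:beta}
\beta_l=\max\Big\{k\gamma,\ \frac{2\pi J+(k-Jd)\gamma}{2J+1}\Big\},\qquad
\beta^*=\min_{0\le l<n/2}\beta_l,\qquad
W^*=\frac{2\mu\sin(\beta^*/2)}{1+\Lambda}.
\end{equation}
In particular, $\beta_0=(n-1)\gamma$. The main result is that $w^*/\eps\to W^*$ as $\eps\to0$ with $n,\delta,\kappa,A$ fixed.

\section{Self-organizing Enclosing with the Least Range Error}
We first examine how the target can push pursuers together. The resulting lower bound identifies the spacings that must be defended. We encode these in a potential function and then develop the guidance law.

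\subsection{Analysis of Inter-Pursuer Spacing}
\begin{theorem}[Exact enclosing is unsafe]\label{th:imp}
Let $0<v_{\rm T}<1$. Suppose that from some time on $u=v_{\rm T}\E^{\I\zeta}$, where $\dot\zeta$ alternates between $1-v_{\rm T}$ and $-(1-v_{\rm T})$ on intervals whose lengths tend to infinity. Then any two pursuer trajectories with $e_i,e_j\to0$ satisfy $\liminf_{t\to\infty}r_{ij}=0$.
\end{theorem}
\begin{proof}
For both pursuers $\ddot e$ is eventually bounded, so $\dot e\to0$. Their senses are therefore eventually constant, with $|\dot\theta|\ge(1-v_{\rm T})/2$. If the senses differ, then $\theta_i-\theta_j\in2\pi\Z$ at arbitrarily late times, and \eqref{eq:dist} proves the claim.

Otherwise we may assume that both are counterclockwise. On the intervals where $\dot\zeta>0$, the angle $\phi=\theta-\zeta+\pi/2$ satisfies
\[
\dot\phi=F(\phi)+o(1),\qquad F(\phi)=\sqrt{1-v_{\rm T}^2\sin^2\phi}-v_{\rm T}\cos\phi-(1-v_{\rm T}).
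\]
The first two terms of $F$ give the relative speed of a pursuer on the orbit. By the triangle inequality, $F\ge0$, with equality exactly on $2\pi\Z$.

Fix $\eta\in(0,\pi)$. A solution of $\dot\phi=F(\phi)$ cannot cross $2\pi\Z$. It therefore spends a total time of at most $\tau=2\pi/\min_{[\eta,2\pi-\eta]}F$ farther than $\eta$ from $2\pi\Z$. In any window of length $2\tau+1$, any two solutions are at some common instant within $\eta$ of $2\pi\Z$. By Gronwall's inequality, the same holds for $\phi_i$ and $\phi_j$, with $2\eta$ in place of $\eta$, on all sufficiently late windows in which $\dot\zeta>0$. Thus $\liminf r_{ij}\le4\eta$.
\end{proof}

\begin{remark}
With $v_{\rm T}=\mu\eps$ and a suitable start from rest, this motion is admissible. The maneuvers are essential. If $u$ is constant, then $\dot\theta=g$ is autonomous, and time-shifted copies of one solution keep a positive clearance with no range error (compare \cite{paley}).
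\end{remark}

By \eqref{eq:exp}, a pursuer controls its phase through $e+\dot e^2/2$. We now find the range of this control. A \emph{swing} with parameter $K>1$ is the fastest rest-to-rest motion of $e$ between two levels subject to $|\ddot e-1|\le K$. It uses $\ddot e=1+K$ on its lower part and $\ddot e=1-K$ on its upper part.

\begin{lemma}\label{le:auth}
(a) A swing between the levels $e_0-z$ and $e_0+z$ lasts $O(\sqrt z)$, and the time average of $e+\dot e^2/2$ over it is $e_0+Kz/3$.

(b) Fix $W,T>0$. If a counterclockwise pursuer has $|e|\le w=W\eps$ on $[t_0,\infty)$, then on every subinterval of length $T$,
\[
-wT\le\int\big(e+\tfrac12\dot e^2\big)\,dt\le\Lambda wT+O(\eps^{3/2}).
\]
\end{lemma}
\begin{proof}
(a) The peak speed $P$ satisfies $\frac{P^2}{2(K+1)}+\frac{P^2}{2(K-1)}=2z$, so $P^2=2z(K^2-1)/K$. The duration is $4z/P$, and the average of $\dot e^2/2$ is $P^2/6$. The lower and upper parts take the fractions $\frac{K-1}{2K}$ and $\frac{K+1}{2K}$ of the time. Their average levels are $e_0-z+\frac{z(K-1)}{3K}$ and $e_0+z-\frac{z(K+1)}{3K}$. Hence $e$ has average $e_0+z/(3K)$, and adding $P^2/6$ gives the claim.

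(b) The lower bound is clear. By \eqref{eq:exp}, $|\ddot e-1|\le K$ with $K=\kappa+C\eps$. Let $\lambda=w\max\{1,K/3\}=\Lambda w+O(\eps^2)$. We bound the integral of $e-\lambda+\dot e^2/2$, whose integrand is nonpositive where $\dot e=0$.

Consider a component of $\{\dot e\ne0\}$ with $\dot e=0$ at both ends, on which $e$ runs between $e_0-z$ and $e_0+z$. Regard $p=|\dot e|$ as a function of $e$. The component contributes
\[
\int_{e_0-z}^{e_0+z}\Big(\frac{e-\lambda}{p}+\frac p2\Big)\,de .
\]
Since $e\le\lambda$, the integrand increases with $p$. Since $d(p^2/2)/de=\ddot e$,
\[
p^2\le\min\{2(K+1)(e-e_0+z),\ 2(K-1)(e_0+z-e)\},
\]
with equality for the swing. The contribution is therefore at most that of the swing. By (a), the latter is nonpositive, because $e_0+Kz/3\le w-z+Kz/3\le\lambda$ for $0<z\le w$.

At most two other components remain, at the ends of the interval. Each contributes at most $\frac12\int\dot e^2dt\le w\sup|\dot e|=O(\eps^{3/2})$.
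\end{proof}

The target acts on the phases by turning at the orbital frequency. Fix $T\ge4$. A \emph{burst} with sense $\sigma=\pm1$ and phase $\alpha$, started at $t_0$, is
\[
u(t_0+t)=\frac{\mu\eps}{1+T^{-1/2}}\,\min\Big\{1,\frac{t}{\sqrt T},\frac{T-t}{\sqrt T}\Big\}\,\E^{\I(\alpha+\sigma t)},\qquad 0\le t\le T.
\]
It has $|u|,|\dot u|\le\mu\eps$, so every concatenation of bursts is admissible. Its average speed is $\mu_T\eps$, where $\mu_T=\mu(\sqrt T-1)/(\sqrt T+1)$.

For $0\le\eta<\pi/2$, call a burst \emph{$\eta$-aimed} at $(i,j)$ if $\sigma=1$ and $\alpha$ is within $\eta$ of a maximizer of $\sin(\alpha-\theta_j(t_0))-\sin(\alpha-\theta_i(t_0))$.

\begin{lemma}\label{le:burst}
Let $P_i$ and $P_j$ be counterclockwise, with $|e_i|,|e_j|\le W\eps$ on $[t_0,\infty)$, and let $\psi=\theta_j-\theta_i$. A burst that is $\eta$-aimed at $(i,j)$ gives
\[
\psi(t_0+T)\le\psi(t_0)-\eps T\Big(2\mu_T\cos\eta\,\Big|\sin\frac{\psi(t_0)}2\Big|-(1+\Lambda)W\Big)+O(\eps^{3/2}).
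\]
\end{lemma}
\begin{proof}
During the burst, $\theta(t_0+t)=\theta(t_0)+t+O(\eps)$. Hence $\int u_\theta\,dt=\eps T\mu_T\sin(\alpha-\theta(t_0))+O(\eps^2)$. The difference of the two sines is a sinusoid in $\alpha$ of amplitude $2|\sin(\psi(t_0)/2)|$. Now integrate \eqref{eq:exp} and apply Lemma~\ref{le:auth}(b).
\end{proof}

Thus the target can shrink any spacing whose chord is long enough. Such spacings may still occur in a safe team. What must be avoided is a long chord at the \emph{least} value that a spacing ever takes. The next definition records the constraints on these least values.

A \emph{spacing profile} is a sequence $(m_q)_{q\in\Z}$ such that
\[
m_0=0,\qquad m_1\ge\gamma,\qquad m_{q+n}=m_q+2\pi,\qquad m_{q+q'}\ge m_q+m_{q'}.
\]
A profile is increasing. Its \emph{aperture} is $\max_q\dist(m_q,2\pi\Z)\in[0,\pi]$.

The following profiles will be optimal. For $0\le l<n/2$ and $\beta\ge2\pi l/n$, form a directed graph on $\Z/n\Z$ with edges
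\begin{equation}\label{eq:graph}
i\to i+1\ \text{ of length }\ \frac{2\pi}n-\gamma,\qquad
i\to i-l\ \text{ of length }\ \beta-\frac{2\pi l}n .
\end{equation}
Let $f(q)$ be the distance from $0$ to $q$, and set
\begin{equation}\label{eq:prof}
m_q=\frac{2\pi q}n-f(q)
=\max\{n_1\gamma-n_2\beta+2\pi n_3:\ n_1-n_2l+n_3n=q\},
\end{equation}
where $n_1,n_2,n_3$ are integers and $n_1,n_2\ge0$. The triangle inequality for $f$ shows that this is a profile.

\begin{lemma}\label{le:prof}
The least aperture of a spacing profile is $\beta^*$, and $\beta^*<\pi$. For each $l$, the profile \eqref{eq:prof} with $\beta=\beta_l$ is well defined and has aperture at most $\min\{\pi,\beta_l\}$.
\end{lemma}
\begin{proof}
For odd $n$, the choice $l=(n-1)/2$ gives $\beta_l=\pi-\pi/n$. For even $n$, the choice $l=n/2-1$ gives $k\gamma<\pi$ and $(k-Jd)\gamma\le\gamma<\pi$. Hence $\beta^*<\pi$. Note also that $\beta\ge\beta_l$ is equivalent to
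\begin{equation}\label{eq:star}
(k-jd)\gamma-2j\beta+2\pi j\le\beta\qquad(0\le j\le J),
\end{equation}
because the left side is affine in $j$.

Suppose a profile has aperture $\beta<\pi$. Let $k\in\{0,\dots,n-1\}$ be the largest index with $m_k\le\beta$, and put $l=n-k-1$. Then $m_{k+1}\ge2\pi-\beta$, that is, $m_{-l}\ge-\beta$. Since $nm_{-l}\le m_{-nl}=-2\pi l$, we have $2\pi l/n\le\beta<\pi$, so $l<n/2$. For $0\le j\le J$, apply superadditivity to
\[
k=(k-jd)\cdot1+2j\cdot(-l)+jn .
\]
This gives \eqref{eq:star}, so $\beta\ge\beta_l\ge\beta^*$.

Conversely, fix $l$ and let $\beta=\beta_l$. Since $Jd\ge k-d+1=l$, we have $2\pi l/n\le2\pi J/(2J+1)\le\beta$. Thus \eqref{eq:prof} is defined. The triple $(0,1,1)$ gives $m_{k+1}\ge2\pi-\beta$. As the profile is increasing, it remains to prove that $m_k\le\beta$.

Adding $(Jd-l,\,-2J-1,\,-J)$ or $(-n,0,1)$ to a triple preserves the equation in \eqref{eq:prof} and does not lower its value. So we may assume $n_2\le2J$ and $n_1<n$. For $q=k$, the only such triples are
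\[
(k-jd,\,2j,\,j)\quad(0\le j\le J),\qquad (k-jd+l,\,2j+1,\,j)\quad(0\le j<J).
\]
A triple of the first kind has value at most $\beta$, by \eqref{eq:star}. Passing to the second kind adds $l\gamma-\beta\le k\gamma-\beta\le0$.
\end{proof}

\begin{theorem}[Necessary range error]\label{th:low}
Fix $n\ge2$, $\delta$, $\kappa>1$ and $A>0$, with $n\gamma<2\pi$, and let $0<W<W^*$. There are $T$ and $\eps_0>0$ such that the following holds for $\eps<\eps_0$. Let the target perform consecutive bursts whose senses and phases are independent and uniformly distributed. Then, under any guidance law, almost surely \eqref{eq:obj} with $w=W\eps$ fails at arbitrarily late times.
\end{theorem}
\begin{proof}
Since $\beta^*$ is continuous in $\gamma$, we can choose $\gamma_0\in(0,\gamma)$, $T$ and $\eta>0$ with
\begin{equation}\label{eq:margin}
2\mu_T\cos\eta\,\sin\big(\beta^*(\gamma_0)/2\big)>(1+\Lambda)W .
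\end{equation}
For $1\le q<n$, let $\Psi_q(t)$ be the length of a shortest closed arc that contains $q+1$ of the points $\E^{\I\theta_i(t)}$. (Assign phase $0$ to a pursuer located at the target.) Call the burst starting at $NT$ \emph{$q$-good} if it is $\eta$-aimed at the first and last pursuers of such an arc, with ties broken by a fixed rule. By causality, this has conditional probability at least $\eta/(2\pi)$ given the earlier bursts.

L\'evy's extension of the Borel--Cantelli lemmas \cite[\S12.15]{williams} states that, almost surely, events adapted to a filtration occur infinitely often exactly when their conditional probabilities given the preceding step have infinite sum. Hence the following holds almost surely:
\begin{quote}
$(*)$ For every $q$ and every rational $z$, if $\Psi_q(NT)<z$ for infinitely many $N$, then the burst at $NT$ is $q$-good for infinitely many of these $N$.
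\end{quote}

Take an outcome for which $(*)$ holds and \eqref{eq:obj} holds from some time on. For small $\eps$, \eqref{eq:dist} shows that from then on the phases are at least $\gamma_0$ apart modulo $2\pi$. By Lemma~\ref{le:thin}, all pursuers have the same sense. The distribution of the target's motion is invariant under reflection, so it suffices to exclude the counterclockwise case.

Relabel and lift the phases so that $\theta_i<\theta_{i+1}$ and $\theta_{i+n}=\theta_i+2\pi$. Then $\Psi_q=\min_i(\theta_{i+q}-\theta_i)$, and this formula extends $\Psi_q$ to all $q\in\Z$. Since $\Psi_{q+q'}\ge\Psi_q+\Psi_{q'}$, the sequence
\[
m_q=\liminf_{N\to\infty}\Psi_q(NT)
\]
is a spacing profile for $\gamma_0$. By Lemma~\ref{le:prof}, some $1\le q<n$ has $\sin(m_q/2)\ge\sin(\beta^*(\gamma_0)/2)$.

Apply $(*)$ with a rational $z\in(m_q,m_q+\eps^2)$. Infinitely many $q$-good bursts start with $|\Psi_q(NT)-m_q|<\eps^2$. By Lemma~\ref{le:burst} and \eqref{eq:margin}, each sufficiently late one ends with
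\[
\Psi_q((N+1)T)\le m_q-c\eps+O(\eps^{3/2}).
\]
For small $\eps$, this contradicts the definition of $m_q$.
\end{proof}

\begin{remark}
This target never observes the pursuers, and the same distribution defeats all laws. Conditioning on the random seed shows that randomized laws fail as well.
\end{remark}

\subsection{Design of the Potential Function}
Number the pursuers counterclockwise, with $\theta_{i+n}=\theta_i+2\pi$. Choose $0\le l<n/2$, $\gamma'\in(\gamma,2\pi/n)$ and $\beta'>\beta_l$. Pursuer $P_i$ is \emph{blocked} if
\begin{equation}\label{eq:block}
\theta_{i+1}-\theta_i<\gamma'\qquad\text{or}\qquad\theta_i-\theta_{i-l}>\beta'.
\end{equation}
In words, it is too close to the pursuer ahead, or too far ahead of the $l$th pursuer behind. It is \emph{free} if both inequalities are strictly reversed. For $l=0$, the second condition in \eqref{eq:block} never holds.

Let $f$ and $m$ be given by \eqref{eq:graph} and \eqref{eq:prof} with parameters $\gamma',\beta'$. All edge lengths are now positive. Put $y_i=\theta_i-t-2\pi i/n$ for $i\in\Z/n\Z$. Then $P_i$ is blocked exactly when $y_i-y_{i'}$ exceeds the length of some edge $i\to i'$. Define
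\[
V(y)=\max_{i,j}\big(y_i-y_j-f(j-i)\big)\ge0 .
\]
Summing along paths shows that $V=0$ if no pursuer is blocked. The definition also gives
\begin{align}
\theta_{i+1}-\theta_i&\ge\gamma'-V&&\text{for every }i,\label{eq:gap}\\
\theta_j-\theta_i&\equiv m_{j-i}-V\pmod{2\pi}&&\text{for every maximizing pair }(i,j).\label{eq:tight}
\end{align}
The potential is used only in the analysis. The pursuers do not compute it.

\begin{lemma}\label{le:pair}
If $V(y)>0$, there is a maximizing pair $(i,j)$ in which $P_i$ is blocked and $P_j$ is free.
\end{lemma}
\begin{proof}
Choose a maximizing pair with $y_j$ least. Suppose an edge $j\to j'$ of length $s$ has $y_j-y_{j'}\ge s$. Since $f(j'-i)\le f(j-i)+s$, the pair $(i,j')$ is also maximizing, and $y_{j'}<y_j$. This is a contradiction, so $P_j$ is free.

Keeping this $j$, choose a maximizing pair with $f(j-i)$ least. As $V>0$, we have $i\ne j$. Let $i\to i'$, of length $s$, be the first edge of a shortest path from $i$ to $j$. If $y_i-y_{i'}\le s$, then $(i',j)$ is maximizing and $f(j-i')=f(j-i)-s$. This is again a contradiction, so $P_i$ is blocked.
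\end{proof}

\subsection{Development of the Guidance Law}
Let $w=W\eps$. Each pursuer builds a reference $\rho_i$ for its range error from consecutive stages. Every stage begins and ends with $\rho_i=-w$ and $\dot\rho_i=0$. At the start of each of its own stages, $P_i$ tests \eqref{eq:block} and selects a mode.

\textbf{Mode 1 (not blocked):} Keep $\rho_i=-w$ for one unit of time.

\textbf{Mode 2 (blocked):} Swing from $-w$ to $w$ with parameter $K=\kappa-\sqrt\eps$. If $\kappa\le3$, remain at $w$ for one unit of time. Then swing back to $-w$.

The reference is tracked by the lateral acceleration
\begin{equation}\label{eq:law}
a_i=\kappa\sign S_i,\qquad S_i=(\dot e_i-\dot\rho_i)+(e_i-\rho_i),
\end{equation}
with solutions understood in the sense of Filippov \cite{filippov}.

\begin{lemma}\label{le:track}
Let $\eps$ be small, and let $\rho$ have a Lipschitz derivative, with $\rho=O(\eps)$, $\dot\rho=O(\sqrt\eps)$ and $|\ddot\rho-1|\le\kappa-\sqrt\eps$. A counterclockwise pursuer that starts with $e=\rho$, $\dot e=\dot\rho$ and applies \eqref{eq:law} keeps $e\equiv\rho$ against every admissible target.
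\end{lemma}
\begin{proof}
While $|e-\rho|,|\dot e-\dot\rho|\le\eps$, \eqref{eq:exp} gives $\dot S=1-a-\ddot\rho+O(\eps)$. Hence $S\dot S\le-|S|(\sqrt\eps-C\eps)\le0$. So $S$ stays zero and $e\equiv\rho$. This motion is a solution, since its equivalent control $1-\ddot\rho+O(\eps)$ lies in $(-\kappa,\kappa)$.
\end{proof}

\begin{theorem}[Optimal safe enclosing]\label{th:up}
Fix $n\ge2$, $\delta$, $\kappa>1$ and $A>0$, with $n\gamma<2\pi$. Let $0\le l<n/2$ and
\[
W>\frac{2\mu\sin(\min\{\pi,\beta_l\}/2)}{1+\Lambda}.
\]
If $\gamma'$ and $\beta'$ are close enough to $\gamma$ and $\beta_l$, the following holds for all sufficiently small $\eps$. Let the pursuers start counterclockwise with $e_i=-W\eps$, $\dot e_i=0$ and none blocked, for example equally spaced. Then the above law meets \eqref{eq:obj} with $w=W\eps$ for all $t\ge0$ against every admissible target. Consequently,
\[
\lim_{\eps\to0}\frac{w^*}{\eps}=W^*.
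\]
\end{theorem}
\begin{proof}
Shortest-path distances are continuous in the edge lengths. By Lemma~\ref{le:prof}, for $\gamma',\beta'$ close enough to $\gamma,\beta_l$, there is $\eta\in(0,\gamma'-\gamma)$ with
\begin{equation}\label{eq:margin2}
\mu\Big(\max_q2\Big|\sin\frac{m_q}2\Big|+\eta\Big)<(1+\Lambda)W .
\end{equation}
Lemma~\ref{le:track} gives $e_i=\rho_i\in[-w,w]$. We claim that, for small $\eps$, $V<\eta$ at all times against every admissible target. Given the claim, \eqref{eq:gap} and \eqref{eq:dist} yield $r_{ij}\ge2(1-w)\sin((\gamma'-\eta)/2)\ge\delta$ for small $\eps$.

Suppose the claim fails along a sequence $\eps\to0$ of speed bounds with admissible targets. Let $t_\eps$ be the first time at which $V=\eta$, and use the slow time $\tau=\eps(t-t_\eps)$. Writing $x_i=y_i+2\pi i/n$, we obtain from \eqref{eq:exp}
\begin{equation}\label{eq:slow}
\frac{dy_i}{d\tau}=h_i-\operatorname{Im}\big(U\E^{-\I x_i}\big)+O(\sqrt\eps),\qquad
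h_i=-\frac{e_i+\dot e_i^2/2}{\eps},\qquad U=\frac{u\E^{-\I t}}{\eps}.
\end{equation}
The right side is uniformly bounded, and $V=0$ at $t=0$. Hence there is $\tau_0>0$, independent of $\eps$, such that the motion is defined on $[-\tau_0,0]$ and has $\eta/2\le V\le\eta$ there.

The bound on $V$ bounds all differences $y_i-y_j$. Subtract a common multiple of $2\pi$ from the $y_i$ and pass to a subsequence. Then $y$ converges uniformly to a Lipschitz function, while $h_i$ and $U$ converge weak-$*$ in $L^\infty$. Denote the limits by the same letters. They satisfy \eqref{eq:slow} without the error term, and $\eta/2\le V(y(\tau))\le\eta=V(y(0))$.

We need two properties of the limits. First, $|U|\le\mu$ almost everywhere. Indeed, $|U|\le1$. Moreover, before passing to the limit, integration by parts over any $\tau$-interval $I$ gives
\[
\Big|\int_IU\,d\tau\Big|=\Big|\int u\E^{-\I t}\,dt\Big|\le2\eps+A|I|,
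\]
so $|U|\le A$ in the limit.

Second, $h_i=W$ at almost every time at which $P_i$ is free in the limit, and $h_i=-\Lambda W$ at almost every time at which it is blocked. To see this, note that both conditions are open, so they persist near such a time for all small $\eps$ in the sequence. Stages last at most $2\eps$ in slow time. In Mode 1, $h_i=W$. By Lemma~\ref{le:auth}(a), the average of $h_i$ over a stage in Mode 2 is $-KW/3$ if $\kappa>3$, and $-W+O(\sqrt\eps)$ if $\kappa\le3$. In both cases it tends to $-\Lambda W$.

At almost every $\tau$, the functions $V(y)$ and $y_i$ are all differentiable. For every maximizing pair $(i,j)$, the nonnegative function $V-(y_i-y_j-f(j-i))$ vanishes at $\tau$, so its derivative vanishes too. Choose the pair given by Lemma~\ref{le:pair}. Then \eqref{eq:slow}, \eqref{eq:tight} and \eqref{eq:margin2} give
\[
\frac{dV}{d\tau}\le-(1+\Lambda)W+\mu\big|\E^{-\I x_i}-\E^{-\I x_j}\big|<0 .
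\]
Thus $V(y(-\tau_0))>V(y(0))=\eta$, a contradiction. This proves the claim.

Choosing $l$ with $\beta_l=\beta^*$ gives $\limsup w^*/\eps\le W^*$. Theorem~\ref{th:low} gives $\liminf w^*/\eps\ge W^*$.
\end{proof}

\begin{remark}
A pursuer needs only its range, its range rate and the outcome of \eqref{eq:block}. The cyclic order is preserved, so labels are unnecessary: the second test asks whether fewer than $l$ pursuers lie within the angle $\beta'$ behind it.

For $l=0$, it senses only the pursuer ahead, and only at distances up to slightly more than $\delta$. For $l\ge1$ we have $J\ge1$, hence $\beta_l\ge2\pi/3$. The single-neighbor law is therefore optimal to leading order when $(n-1)\gamma\le2\pi/3$, and is always within a factor $2/\sqrt3$ of $W^*$.
\end{remark}

We next compare with rigid formations. Call a family of laws, one for each small $\eps$, \emph{rigid} with pattern $(\vartheta_1,\dots,\vartheta_n)$ if $\theta_j-\theta_i\to\vartheta_j-\vartheta_i$ modulo $2\pi$ as $\eps\to0$, uniformly over time and admissible targets. The \emph{diameter} of the pattern is $\beta_{\rm rig}=\max_{i,j}\dist(\vartheta_j-\vartheta_i,2\pi\Z)$.

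\begin{theorem}[Cost of rigidity]\label{th:rigid}
Fix $n,\delta,\kappa,A$ as in Theorem~\ref{th:up}. A rigid family that meets \eqref{eq:obj} with $w=W\eps$ at all times against every admissible target satisfies
\[
W\ge\frac{2\mu\sin(\beta_{\rm rig}/2)}{1+\Lambda},\qquad
\beta_{\rm rig}\ge\min\Big\{(n-1)\gamma,\ \pi-\frac\pi n\Big\}.
\]
On the other hand,
\begin{equation}\label{eq:approx}
\Big|\beta^*-\min\Big\{(n-1)\gamma,\ \frac{2\pi+n\gamma}4\Big\}\Big|\le\frac\gamma2 .
\end{equation}
Hence, if $n\gamma=\Theta\in(2\pi/3,2\pi)$ is fixed and $n$ is large, the coefficient $W$ of every such rigid family exceeds $W^*$ by a fixed positive amount.
\end{theorem}
\begin{proof}
Suppose the first inequality fails. We may assume that the common sense is counterclockwise. Take $T$ large, and aim every burst at a pair that attains the diameter. For small $\eps$, Lemma~\ref{le:burst} shows that its spacing falls by at least $c\eps$ in every burst. This contradicts rigidity.

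By \eqref{eq:dist}, the points $\E^{\I\vartheta_i}$ are at least $\gamma$ apart along the circle. Color them red and their antipodes blue. Points of different colors are at least $z=\pi-\beta_{\rm rig}$ apart. At least two of the $2n$ consecutive gaps join different colors, so
\[
2\pi\ge2z+(2n-2)\min\{\gamma,z\}.
\]
If $z\ge\gamma$, this gives $\beta_{\rm rig}\ge(n-1)\gamma$. Otherwise it gives $z\le\pi/n$.

For \eqref{eq:approx}, recall that $\beta_0=(n-1)\gamma$. For $l\ge1$, adding the cases $j=0$ and $j=1$ of \eqref{eq:star} gives $4\beta_l\ge2\pi+(n-2)\gamma$. In the other direction, let $k=\lceil(2\pi/\gamma+n-2)/4\rceil$, which exceeds $(n-1)/2$. If $k\ge n-1$, then $\beta_0\le k\gamma$. Otherwise take $l=n-1-k$. Then $(2k+d)\gamma=(4k+2-n)\gamma\ge2\pi$, so $\beta=k\gamma$ satisfies \eqref{eq:star}. In both cases $\beta^*\le k\gamma\le(2\pi+(n+2)\gamma)/4$.

The last assertion follows because $(2\pi+\Theta)/4<\min\{\Theta,\pi\}$ for $2\pi/3<\Theta<2\pi$.
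\end{proof}

\subsection{Large Swarms and Faster Targets}
So far the team was fixed and the target slow, so the permitted annulus was too thin for overtaking. The next result is uniform in the team size and the speed ratio, and it includes the regime in which overtaking pays off.

\begin{theorem}[Scaling law]\label{th:scale}
Fix $\kappa>1$ and $A>0$. There are $c,C>0$, depending only on $\kappa$ and $A$, such that
\[
cB\le w^*\le CB,\qquad B=\delta\min\{n\eps,\sqrt{n\eps}\},
\]
for all $n\ge2$, $0<\delta\le1/n$ and $\eps\in(0,1)$ satisfying \eqref{eq:lone}.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $\kappa$ and $A$. Note that $B\le\eps$. In Steps 1--3 we assume $\eps\le\eps_0$ for a small constant $\eps_0$.

\emph{Step 1: lower bound.} Let a law meet the objective with tolerance $w$. We may assume $w\le c_0\eps$ for a small constant $c_0$, since otherwise $w\ge c_0B$. For a counterclockwise pursuer, Lemma~\ref{le:thin} and \eqref{eq:G} give
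\[
\dot\theta=g(t,\theta)-Q\dot e+O(w),\qquad Q=\frac{u_r}{\sqrt{1-u_r^2}}.
\]
Along the motion $Q$ and $\dot Q$ are bounded, so $\tilde\theta=\theta+Qe$ satisfies $d\tilde\theta/dt=g(t,\tilde\theta)+O(w)$. By Gronwall's inequality, a burst with $T=4$ and $\sigma=1$ maps $\theta$ to $\Phi(\theta)+O(w)$, where $\Phi$ is the flow map of $g$ over the burst. Since $\partial_\theta g=u_r+O(\eps^2)$,
\[
\Phi'(\theta)=1+4\mu_4\eps\cos(\alpha-\theta)+O(\eps^2).
\]
If $\alpha$ is antipodal to the midpoint of an arc of length $L\le\pi$, then $\Phi$ maps that arc to one of length
\[
L-8\mu_4\eps\sin(L/2)+O(\eps^2L)\le(1-c_1\eps)L .
\]
Take any group of pursuers with a common sense whose phases start in a closed semicircle. By repeating such bursts, reflected if necessary, the target confines the group to arcs of lengths $L_0=\pi$, $L_{N+1}=(1-c_1\eps)L_N+C_1w$. These stay at most $\pi$ if $c_0\le c_1/C_1$. Eventually the group lies in an arc of length $C_2w/\eps$.

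Suppose $w\le\delta/4$. By \eqref{eq:dist}, the phases stay at least $\delta/4$ apart, so all senses agree. Some closed semicircle contains at least $1+(n-1)/2$ initial phases. Hence $(n-1)\delta/8\le C_2w/\eps$, which gives $w\ge cn\eps\delta$.

Suppose $w>\delta/4$. Choose a group with at least $n/4$ members. The open discs of radius $\delta/2$ about them are disjoint. Eventually they lie within distance $3w$ of an arc of the orbit of length $C_2w/\eps$. Comparing areas gives $n\delta^2\le Cw^2/\eps$, so $w\ge c\delta\sqrt{n\eps}$.

\emph{Step 2: a reference pattern.} Let $\Pi$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$, and consider the planar flow
\[
\dot{\bar x}=-\bar e,\qquad \dot{\bar e}=\bar x-\Pi(\bar x).
\]
Its vector field is $1$-Lipschitz and vanishes on the segment $[-\ell,\ell]\times\{0\}$. The points at distance $r>0$ from this segment form a stadium-shaped track, which is traversed at constant speed $r$.

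If $n\eps\le1$, take $\ell=n\delta$ and place $n$ points on the segment, $2\delta$ apart. Otherwise put
\[
M_1=\lceil\sqrt{n\eps}\rceil,\qquad M_2=\lceil n/M_1\rceil,\qquad \ell=M_2\delta .
\]
On each of the tracks $r=2\delta,4\delta,\dots,2M_1\delta$, place $M_2$ points equally spaced in arc length, and keep $n$ of these points. In both cases,
\begin{equation}\label{eq:ref}
\ell\le1,\qquad \eps\ell\le2B,\qquad |\bar x|\le\ell+4B,\qquad |\bar e|,|\dot{\bar e}|,|\ddot{\bar e}|\le4B .
\end{equation}

The points remain at least $2\delta$ apart. This is clear for points on the segment, on different tracks, or on opposite straight sides of one track. In the remaining case, write the points as $z+r\nu$ and $z'+r\nu'$, where $z,z'$ are their projections onto the segment and $\nu,\nu'$ are unit vectors. Convexity gives $(z-z')\cdot(\nu-\nu')\ge0$, so their distance $D$ satisfies $D^2\ge|z-z'|^2+r^2|\nu-\nu'|^2$. Their distance along the track is at least $4\ell/M_2=4\delta$, and it is at most
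\[
|z-z'|+r\angle(\nu,\nu')\le\sqrt{1+\pi^2/4}\;D\le2D .
\]

\emph{Step 3: following the pattern.} Let $\dot\theta_0=g(t,\theta_0)$ with $\theta_0(0)=0$. For a counterclockwise pursuer, $x=\theta-\theta_0$ satisfies
\[
\dot x=-e+R,\qquad R=G(t,\theta_0+x,e,\dot e)-g(t,\theta_0)+e .
\]
In the region $|e|,|\dot e|\le\sqrt\eps$, differentiation of \eqref{eq:G} shows that $R$ is $C\eps$-Lipschitz in $x$ and $C\sqrt\eps$-Lipschitz in $(e,\dot e)$. It vanishes at $x=e=\dot e=0$.

Assign a reference point to each pursuer, and put $\xi=(x-\bar x,\ e-\bar e,\ \dot e-\dot{\bar e})$. Define its motion causally by
\[
\xi(0)=0,\qquad \ddot e=\ddot{\bar e}+27\xi_1-27\xi_2-9\xi_3 .
\]
Then $\dot\xi=H\xi+(R,0,0)$, where the constant matrix $H$ has the triple eigenvalue $-3$. In particular, $\|\E^{Ht}\|\le C\E^{-2t}$. By \eqref{eq:ref}, $|R|\le CB+C\sqrt\eps|\xi|$. Variation of constants gives $|\xi|\le CB$ while the motion stays in the region. Thus $e,\dot e,\ddot e=O(B)=O(\eps)$, and the region is never left. By Lemma~\ref{le:track}, this motion can be flown.

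It remains to check safety. Let $\Delta$ denote the difference between two pursuers, and let $D(t)=|\Delta(\bar x,\bar e)|\ge2\delta$. The reference field is $1$-Lipschitz, so $|\Delta\dot{\bar e}|\le D$ and $D(s)\le\E^{t-s}D(t)$ for $s\le t$. Also,
\[
|\Delta\xi(t)|\le C\sqrt\eps\int_0^t\E^{-2(t-s)}\big(|\Delta\xi(s)|+D(s)\big)\,ds .
\]
Hence $M=\sup_{[0,t]}|\Delta\xi|/D$ satisfies $M\le C\sqrt\eps(1+M)$, and so $M\le0.1$. It follows that $|\Delta(x,e)|\ge1.8\delta$. Since $|\Delta x|\le2+O(\eps)\le\pi$ and $2/\pi>0.6$, \eqref{eq:dist} gives $r_{ij}\ge0.6\,|\Delta(x,e)|>\delta$.

\emph{Step 4: the case $\eps>\eps_0$.} The lower bound follows from the one for $\eps_0$, because the admissible class grows with $\eps$ and $B$ changes by a factor of at most $1/\eps_0$. For the upper bound, \eqref{eq:lone} lets a virtual pursuer keep $e\equiv0$. Place the team on a square grid of mesh $\delta$ with a corner at this pursuer, and let all members copy its heading. Their mutual distances are constant, and $|e_i|\le\delta\sqrt{2n}\le\sqrt2\,B/\eps_0$.
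\end{proof}

\section{Worked Examples}
The following values come from the formulas above. As in \cite{ranjan}, take six pursuers. Then
\[
\beta_0=5\gamma,\qquad \beta_1=\max\{4\gamma,120^\circ\},\qquad
\beta_2=\max\{3\gamma,\,120^\circ+\gamma/3\}.
\]
For $1<\kappa\le3$ and $A\ge1$, we have $W^*=\sin(\beta^*/2)$. The last two columns below are the lower bounds of Theorem~\ref{th:rigid}, rounded to three decimals.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\gamma$ & best $l$ & $\beta^*$ & $W^*$ & any rigid pattern & equal spacing\\
\midrule
$10^\circ$ & 0 & $50^\circ$ & 0.423 & 0.423 & 1\\
$30^\circ$ & 1 & $120^\circ$ & 0.866 & 0.966 & 1\\
$45^\circ$ & 2 & $135^\circ$ & 0.924 & 0.966 & 1\\
\bottomrule
\end{tabular}
\end{center}

In the first row, the optimal law lets the target compress the team into a convoy. It needs less than half the tolerance of equal spacing.

In the second row, the law keeps each gap between about $30^\circ$ and $120^\circ$ and otherwise lets the phases drift. Antipodal pairs can occur, and the target can change their spacing. However, no chain of tight constraints joins such a pair, so that spacing never has to be defended. A rigid formation must defend all of its spacings.

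Finally, the turning limit affects $W^*$ only when $\kappa>3$. Below this value, the best way to lose ground is to fly the outer circle. Above it, weaving across the annulus is better.

\section{Conclusions}
A team of constant-speed pursuers cannot both hold an exact range to every slowly maneuvering target and keep a positive clearance. For a fixed team and a slow target, we found the exact leading term of the necessary range error, together with a communication-free law that attains it. In this limit, the preference for self-organization expressed in \cite{ranjan} becomes a theorem: on a sufficiently crowded orbit, a large team does strictly better without a rigid formation. We also found the order of the necessary error uniformly in the team size and the speed ratio, under $n\delta\le r_d$ and \eqref{eq:lone}.

The positive results assume exact measurements and concern maintaining an enclosure. They do not treat the approach from distant initial positions. Theorem~\ref{th:up} gives no explicit bound on how small $\eps$ must be, and the construction in Theorem~\ref{th:scale} uses assigned reference points and the target's velocity. Removing these restrictions, and finding the sharp constant when overtaking is possible, remain open.

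\end{document}
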